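# MARGINS AND RANGES DO NOT LOCATE THE BAR: THE NARROWEST BRACKET FROM $m$ NUMBERS PER TASK

Claude

*Autonomous unpublished manuscript*

## Abstract

A benchmark can print the top-two margin and the range of every task, and the resulting bracket on the correlation an evaluator needs can still run from 0 to above .998. That correlation, the *bar*, rules out a given regret when a policy is chosen per task. Anonymous (2026) bracket it from those two numbers, with no guarantee on the width. We determine how narrow a bracket can be.

With $m$ numbers per task and any number $K\ge m+4$ of policies, the least worst-case width is $(2\sqrt3-\sqrt6+o(1))\,m^{-3/2}$. An explicit summary attains it for every task count and every tolerance at once. No summary that is continuous on a dense open set does better, even in the constant.

Boards with many comparable tasks allow more. If no task carries more than a share $\rho$ of the variance, the best continuous summary brackets the squared bar to within $\Theta(m^{-3}+\rho m^{-3/2})$. For tolerances at least $\varepsilon_0$, the best ratio between bounds on the underlying cone distance is $\varepsilon_0^{-2/m}$, up to a factor of four. In particular, two well-chosen numbers per task guarantee a ratio of $4/\varepsilon_0$, where the margin and the range cannot guarantee less than $1/\varepsilon_0^2$.

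## 1 Introduction

With 124 numbers per task, a benchmark can tell its reader to within .01 what correlation certifies a per-task policy choice. This holds however many policies and tasks it has, and whatever regret the reader will tolerate. Bounds built on the best 124 outcomes of each task and its range can leave almost the whole unit interval open. This paper finds which numbers to print and how many are needed.

The question comes from Anonymous (2026). For a table of real outcomes (a *board*) they define the bar $r_\varepsilon$: an evaluator whose correlation with the board exceeds it loses at most $\varepsilon$ by choosing a policy per task. Their main result, Theorems 1 and 2 with Corollary 1, brackets $r_\varepsilon$ from each task's top-two margin and range. The bracket is exact for three policies. They show that with four or more it can be loose by an unbounded factor, and that, a boundary case aside, its two programs are the best those numbers allow. We therefore let the printed numbers vary and optimise over them.

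**The optimal width.** Printing more of the top outcomes does not repair the worst case (Prop. 1). Printing a *ladder* of well-separated outcomes does: it gives a bracket whose width depends on neither the board nor the tolerance (Thm. 1). A topological argument gives a matching obstruction (Thm. 2). Together they show that the optimal width from $m$ numbers per task is asymptotic to $\kappa m^{-3/2}$ (Cor. 1), where
$$\kappa=2\sqrt3-\sqrt6=1.0146\ldots$$

**Two refinements.** When variance is spread over many tasks, rounding errors on different tasks can be made to cancel. A continuous summary then gives a bracket that always lies inside the earlier one, and the exponent doubles (Thm. 3). When the bar is close to one, relative error in $1-r_\varepsilon^2$ matters more than width. We find its optimal order too, and improve on margins and ranges without printing any more numbers (Thm. 4).

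## 2 What a per-task summary leaves open

**Setting.** We use the definitions of Anonymous (2026). A board is a table $p\in[0,1]^{K\times T}$ of $K\ge2$ policies by $T$ tasks, with sum of squares $S>0$ about its grand mean. The *loss* of policy $i$ on task $t$ is $\max_jp_{jt}-p_{it}$, and a *leader* has loss zero. The second smallest loss is the margin $g_t$, and the largest is the range $L_t$. Let $V_t$ be the centred sum of squares of column $t$, so that $\sum_tV_t\le S$.

A choice $a$ takes one policy per task, and its regret $R(a)$ is its mean loss. The *cost* of policy $i$ on task $t$ is the squared distance from column $t$ to the cone $\{y\in\mathbb R^K:y_i\ge y_j\ \forall j\}$. The total cost of the choice is $d(a)$. For $\varepsilon\ge0$,
$$d_\varepsilon=\min\{d(a):R(a)>\varepsilon\},\qquad r_\varepsilon=\Psi(d_\varepsilon),\qquad \Psi(D)=\sqrt{(1-D/S)_+}. \tag{1}$$
By Proposition 1 of that paper, a score table inducing $a$ has correlation at most $\Psi(d(a))$ with $p$, and this value is attained when $d(a)<S$. That is why $r_\varepsilon$ is the bar.

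If $\sum_tL_t\le T\varepsilon$, then $d_\varepsilon=\infty$ and $r_\varepsilon=0$. All our summaries print $L_t$ and so recognise this case, which the constructions below leave aside.

**Summaries and brackets.** A *summary of size $m\ge1$* is a map $\sigma:[0,1]^K\to\mathbb R^m$, applied to each column, that is continuous on some dense open set. Some regularity is necessary, because interleaving digits would store a column in one real number. This condition admits every semialgebraic map, and hence any finite rule built from sorting, comparisons, arithmetic and roots.

Like the margin and the range, a summary sees neither the tolerance nor the other tasks. It is printed once and remains usable when either changes.

A *bracket* computes an interval $[r_-,r_+]\subseteq[0,1]$ from $(\sigma(p_{\cdot t}))_t$, $K$, $S$ and $\varepsilon$, and the interval must contain $r_\varepsilon$ on every board. The optimal width is
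$$W(m,K)=\inf_{\text{summaries, brackets}}\ \sup_{T,\,p,\,\varepsilon}\ (r_+-r_-).$$
It is zero when $K\le m+1$, since the sorted losses can then be printed in full.

**The top of a column is not enough.** The earlier bracket is $[\Psi(D^+),\Psi(D^{\rm disc})]$, for two programs $D^{\rm disc}\le d_\varepsilon\le D^+$ that read the margins, the ranges and $K$. Appendix A.3 of that paper extends them to the top $j$ entries of each column.

**Proposition 1.** *Let $2\le j\le K-2$ and $0<\varepsilon<1$. Let $\underline D\le d_\varepsilon\le\overline D$ be bounds, valid on every board, that read only $K$, $\varepsilon$, and each column's range and top $j$ entries. On the board with $T$ columns $(1,\dots,1,0)$,*
$$\underline D\le\varepsilon^2S,\qquad \overline D\ge\frac{\lfloor T\varepsilon\rfloor+1}{T}\,S .$$

With one task, the resulting bracket contains $[0,\sqrt{1-\varepsilon^2}]$ and the two bounds differ by a factor of at least $\varepsilon^{-2}$. At $\varepsilon=1/2$ the squared endpoints are at least $1/4$ apart for every $T$.

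**One curve carries all the costs.** Fix a column, drop the index $t$, and sort its losses as $0=\ell_1\le\dots\le\ell_K=L$.

**Lemma 1 (the cost curve).** *A policy of loss $\ell$ costs $F(\ell)$, where for $x\ge0$*
$$F(x)=\sum_{n=1}^K\frac{(x-b_n)_+^2}{n(n+1)},\qquad b_n=\ell_n+\sum_{j<n}(\ell_n-\ell_j). \tag{2}$$
*The function $F$ is continuously differentiable, and $1\le F''\le2$ away from the knots $b_n$. Moreover*
$$x^2/2\le F(x)\le x^2,\qquad x\le F'(x)\le2\sqrt{F(x)},\qquad L^2/2\le F(L)\le V .$$

The first two terms of (2) are $x^2/2+(x-2g)_+^2/6$, the floor used by Anonymous (2026). The full expansion shows that the curve is smooth enough to describe cheaply. The expensive information is which points of the curve are occupied by policies. App. A contains all proofs.

## 3 The narrowest bracket on the bar, from a ladder of losses

For a nonconstant column put
$$H(x)=\sqrt{1-F(x)/V},\qquad 0\le x\le L.$$
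This function decreases strictly from $H(0)=1$. On a one-task board, the bar is the value of $H$ at the least loss above $\varepsilon$. The central fact is that a column cannot hold many policies whose values of $H$ are far apart.

For $n\ge2$, let $\omega_n$ be the least of
$$\frac1{n-1},\qquad\sqrt{\frac{24}{n^3-n}},\qquad\frac{\kappa+18n^{-1/3}}{(n-n^{2/3}-1)^{3/2}}, \tag{3}$$
where the third term is included only for $n\ge64$.

**Lemma 2 (packing).** *If $n\ge2$ losses of a nonconstant column have values of $H$ that are pairwise at least $w$ apart, then $w\le\omega_n$.*

Well-separated values of $H$ require well-separated losses. But $n$ losses at spacing $\Delta$ contribute about $n^3\Delta^2/12$ to $V$, the quantity that normalises $H$. This gives the exponent. The constant comes from the best division of $V$ between that spread and the distance to a single leader.

**The ladder.** Fix $n\ge1$ and print $L$. Having printed $x$, print the largest loss $x'$ with $H(x')>H(x)+\omega_{n+1}$, and stop when there is none. By Lemma 2 this prints at most $n$ losses. Let $P_t$ consist of zero and the losses printed for task $t$. A constant column has $P_t=\{0\}$.

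**Theorem 1 (attainable side).** *Suppose $\sum_tL_t>T\varepsilon$, and put*
$$U(\varepsilon)=\min\Big\{\sum_t\bar F_t(x_t):\ x_t\in P_t,\ \sum_tx_t>T\varepsilon\Big\}. \tag{4}$$
*Then*
$$\Psi(U(\varepsilon))\ \le\ r_\varepsilon\ \le\ \Psi(U(\varepsilon))+w$$
*in each of the following cases.*

1. *The ladder is printed with its costs, and $\bar F_t=F_t$. This is a summary of size $2n$, and $w=\omega_{n+1}$.*
2. *For some $k\ge2$, the ladder is printed with the costs of its 16 largest losses and the values $F_t(jL_t/k)$, $1\le j\le k$. The function $\bar F_t$ equals $F_t$ at those largest losses, and elsewhere interpolates linearly between the grid values and $F_t(0)=0$. This is a summary of size $n+k+16$, and $w=\omega_{n+1}+2/k^2$.*

Rounding every loss up to the ladder cannot reduce regret, so the tolerance needs no slack. The errors on different tasks combine in Euclidean norm with weights $V_t/S$, so they do not accumulate with $T$. Case 1 with $n=62$ gives $w<.01$, the figure in the introduction. Case 2 shows that, asymptotically, the costs can be conveyed almost for free.

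**Theorem 2 (unattainable side).** *Let $K\ge m+4$, $N=m+3$ and $\theta=\sqrt{3/N}$. Then*
$$W(m,K)\ \ge\ \frac{1-\theta}{\sqrt{1+\theta}}\cdot\frac{\kappa}{\sqrt{N^3+2N}} .$$

The bar jumps each time the tolerance passes a loss. Two columns that differ in one loss, however slightly, therefore have bars a whole jump apart at some tolerance. A summary must confuse two such columns, even with the help of $S$.

**Corollary 1 (the optimal width).** *Uniformly over $K\ge m+4$,*
$$W(m,K)=\big(2\sqrt3-\sqrt6\big)\,m^{-3/2}\,\big(1+O(m^{-1/6})\big).$$

**The same ladder prices a given correlation.** The *exchange rate* of Anonymous (2026) is $\varepsilon^\star(r)=\max\{R(a):d(a)\le S(1-r^2)\}$. Let $\hat\varepsilon(r)$ be the same maximum over choices whose losses lie in the sets $P_t$. It can be computed from $S$ and the summary in case 1.

**Corollary 2.** *For $\omega_{n+1}\le r\le1$, we have $\hat\varepsilon(r)\le\varepsilon^\star(r)\le\hat\varepsilon(r-\omega_{n+1})$.*

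## 4 What to publish

**When no task dominates, publish the widest gaps.** The boards behind Theorem 2 have one task. With many tasks, some losses can be rounded up and others down, provided the reader knows where the columns have large gaps. Call $\max_tV_t/S$ the *largest share* of a board. It is at most $1/T$ when the $V_t$ are equal.

Fix $1\le k\le K-1$, and let $\gamma$ be the $k$th largest of the gaps $\ell_{i+1}-\ell_i$. The *gap summary* consists of $4k$ numbers:

- the losses $\ell_2,\dots,\ell_{k+1}$, the range $L$, and $\gamma$;
- the values $F(jL/k)$ for $1\le j\le k$;
- the moments $\sum_{i<K}(\ell_{i+1}-\ell_i-\gamma)_+\,\ell_i^{\,s}$ for $0\le s\le2k-3$.

The moments encode, continuously, the endpoints of all gaps wider than $\gamma$. Let $X$ be $[0,L]$ with those open gaps and the interval $(0,g)$ removed.

The summary also determines the sum $A$ of the first $k+1$ terms of (2), and the linear interpolant $\bar G$ of $F-A$ on the grid $\{jL/k\}_{j=0}^k$. Put $e=L^2/(4k^2(k+2))$ and $f=A+(\bar G-e)_+$. Restoring the task index, define
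$$D=\inf\Big\{\sum_tf_t(x_t):\ x_t\in X_t,\ \sum_tx_t>T\varepsilon\Big\},\qquad E=\sum_t\Big(e_t+\frac{\gamma_t^2}4\Big)+2\max_t\gamma_t\sqrt{F_t(L_t)}. \tag{5}$$

**Theorem 3 (boards with no dominant task).** *Let $0<\rho\le1$.*

1. *The gap summary is continuous. If $\sum_tL_t>T\varepsilon$, then $D^{\rm disc}\le D\le d_\varepsilon\le D+E$. Hence $r_-=\Psi(\min\{D+E,D^+\})$ and $r_+=\Psi(D)$ form a bracket inside $[\Psi(D^+),\Psi(D^{\rm disc})]$. On boards of largest share at most $\rho$,*
$$r_+^2-r_-^2\ \le\ \frac{7}{2k^3}+\frac{7\rho}{k^{3/2}} .$$
2. *Let $K\ge m+4$ and $N=m+3$. For every bracket built on a continuous summary of size $m$, the supremum of $r_+^2-r_-^2$ over those boards and all tolerances is at least*
$$\max\Big\{\frac{3}{32N^3},\ \frac{\rho}{5N^{3/2}}\Big\}.$$

*For $K\ge m+4$, the optimal width for the squared bar among continuous summaries is therefore $\Theta(m^{-3}+\rho m^{-3/2})$, with absolute constants.*

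All tasks but one can be rounded at a cost quadratic in $\gamma_t$, which gives the first term. The remaining task costs an amount linear in $\gamma_t$, which gives the second. Where the bar is at least $1/2$, the width $r_+-r_-$ is at most twice the bound in part 1.

**When the bar is near one, publish losses on a geometric scale.** Here the useful measure is the relative error in $d_\varepsilon=S(1-r_\varepsilon^2)$. Fix a least tolerance $\varepsilon_0\in(0,1)$, on which the summary may depend.

Consider bounds $0\le\underline D\le d_\varepsilon\le\overline D\le\infty$ that hold on every board for every $\varepsilon\ge\varepsilon_0$. Like the earlier programs, they read the summaries, $K$ and $\varepsilon$, but not $S$. Their *factor* is the supremum of $\overline D/\underline D$ over the cases with $d_\varepsilon$ finite. Let $\Phi$ be the infimum of the factor over all summaries of size $m$ and all such bounds.

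**Theorem 4 (the optimal factor).** *For $K\ge m+2$,*
$$\varepsilon_0^{-2/m}\ \le\ \Phi\ \le\ 4\,\varepsilon_0^{-2/m}.$$
*The upper bound is achieved by printing, for $j=0,\dots,m-1$, the largest loss not exceeding $\varepsilon_0^{j/m}$. For $m\ge2$ we also have*
$$\Phi\le2\,(1+2\varepsilon_0^{-2})^{1/\lfloor m/2\rfloor}-1 .$$
*Consequently $\log\Phi=\Theta(m^{-1}\log(1/\varepsilon_0))$ for $m\ge2$ and $\varepsilon_0\le1/2$.*

At $m=2$ this keeps the range and replaces the margin by the largest loss not exceeding $\sqrt{\varepsilon_0}$. For tolerances of five points or more, the factor is then at most 80. By Prop. 1, margins and ranges cannot guarantee less than 400 once there are four policies.

**Recommendation.** A benchmark that does not print its board should print $S$ and one of the following.

1. The ladder, for a guaranteed width at every tolerance.
2. The gap summary, if it has many tasks of comparable variance.
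3. The geometric losses, if it can name a least tolerance and wants a relative guarantee.

## 5 Related work

The bar, its cone formulation and the problem of bracketing it task by task are due to Anonymous (2026). Lemma 1 starts from their one-dimensional formula for the cost, an instance of isotonic regression under a simple tree order (Robertson et al., 1988). They report numerically how their bracket narrows as more top entries are printed, but prove no bound on its width. Viola (2026) gives regret guarantees at the two extremes of disclosure, from the correlation alone and from the full table, and audits tables with up to 15,625 policies. Our results concern disclosure between those extremes. We know of no earlier optimal rate for it.

Thinning a list of options is standard in knapsack approximation (Ibarra & Kim, 1975) and in approximate Pareto sets (Papadimitriou & Yannakakis, 2000), including sets that keep one objective exact (Herzel et al., 2021). The ladder is the greedy cover described by Diakonikolas & Yannakakis (2009), applied to $H$. The grids in Theorem 4 come from the same line of work. What is specific here is Lemma 2, which bounds the size of the cover through the column's own variance. Rounding a linear program with one fractional class is also classical (Kellerer et al., 2004).

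Lower bounds from the Borsuk–Ulam theorem are standard for nonlinear widths (DeVore et al., 1989). So is soft thresholding as a way to make a selection continuous, and recovering atoms from moments is Prony's method. Such lower bounds can fail without global continuity: logarithmically many adaptive continuous measurements recover a vector to any precision (Krieg et al., 2024). Theorem 2 needs only local continuity, because approximate recovery of a column does not locate the jumps of its bar.

## 6 Scope and limitations

The results are worst-case statements about a printed board. They do not address sampling error, and we report no experiments. The width bounds matter for boards with many policies. For the three to nine policies studied by Anonymous (2026), printing the column is simpler.

The constant $\kappa$ is asymptotic, and the finite bounds are further apart: they show that 124 numbers suffice for width .01 and that eight do not. Theorems 3 and 4 are sharp up to constants. The $m^{-3}$ lower bound requires continuity everywhere, and the width lower bounds omit $K\in\{m+2,m+3\}$. We count printed numbers and make no claim about the time needed to solve (4) or (5).

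## References

Anonymous. Correlation does not certify a policy choice: What benchmarks should publish instead. Under review at ICLR 2027, 2026.

R. A. DeVore, R. Howard, and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Mathematica*, 63:469–478, 1989.

I. Diakonikolas and M. Yannakakis. Small approximate Pareto sets for biobjective shortest paths and other problems. *SIAM Journal on Computing*, 39(4), 2009. arXiv:0805.2646.

A. Herzel, C. Bazgan, S. Ruzika, C. Thielen, and D. Vanderpooten. One-exact approximate Pareto sets. *Journal of Global Optimization*, 80, 2021.

O. H. Ibarra and C. E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM*, 22(4):463–468, 1975.

H. Kellerer, U. Pferschy, and D. Pisinger. *Knapsack Problems*. Springer, 2004.

D. Krieg, E. Novak, and M. Ullrich. How many continuous measurements are needed to learn a vector? arXiv:2412.06468, 2024.

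J. Matoušek. *Using the Borsuk–Ulam Theorem*. Springer, 2003.

C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *FOCS*, 2000.

T. Robertson, F. T. Wright, and R. L. Dykstra. *Order Restricted Statistical Inference*. Wiley, 1988.

L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

M. Viola. Ninety-six percent correct: What an evaluator's agreement with reality guarantees about decision regret. arXiv:2611.41627, 2026.

## A Proofs

**Standing conventions.** Statements are proved in the order in which they appear. We use four standard facts.

- **(S1)** If $n$ real numbers are pairwise at least $\Delta$ apart, their squared deviations from any point sum to at least $\Delta^2(n^3-n)/12$. This follows from $\sum_i(x_i-\bar x)^2=\frac1n\sum_{i<j}(x_i-x_j)^2$.
- **(S2)** Let $G$ be continuously differentiable and piecewise quadratic, with $0\le G''\le M$. On an interval of length $h$, its chord exceeds it by an amount between $0$ and $Mh^2/8$.
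- **(S3)** A continuous map from the boundary of $[-1,1]^{M+1}$ to $\mathbb R^M$ takes equal values at some pair $z,-z$. This is the Borsuk–Ulam theorem (Matoušek, 2003).
- **(S4)** A semialgebraic map on a cube is continuous on a dense open subset, by cell decomposition (van den Dries, 1998, Ch. 3).

### A.1 Proofs for Section 2

**Proof of Proposition 1.** Suppose a policy has loss $x$ and the only policies above it are $n$ leaders. Its projection replaces these $n+1$ entries by their mean, at cost $nx^2/(n+1)$.

On the stated board, the last policy therefore costs $(K-1)/K=V_t=S/T$ on each task. Regret above $\varepsilon$ requires choosing it on at least $\lfloor T\varepsilon\rfloor+1$ tasks. This gives the bound on $\overline D$.

For $\varepsilon<x<1$, the board with columns $(1,\dots,1,1-x,0)$ has the same ranges and top $j$ entries. Choosing loss $x$ everywhere on it has regret above $\varepsilon$ and costs $Tx^2(K-2)/(K-1)$. This is at most $x^2S$, where $S$ belongs to the first board. Hence $\underline D\le x^2S$, and we let $x\downarrow\varepsilon$. □

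**Proof of Lemma 1.** In loss coordinates, the cone of policy $i$ requires coordinate $i$ to be the smallest. With that coordinate fixed at $c$, the least squared distance is $(\ell_i-c)^2+\sum_{j\ne i}(c-\ell_j)_+^2$. This is nondecreasing for $c\ge\ell_i$, so including the term $j=i$ in the sum leaves its minimum unchanged. The cost is therefore $F(\ell_i)$, where
$$F(x)=\min_c\Big\{(x-c)^2+\sum_{j=1}^K(c-\ell_j)_+^2\Big\}. \tag{6}$$
The minimiser $c=c(x)$ is unique, and
$$x=c+\sum_j(c-\ell_j)_+,\qquad F'(x)=2(x-c). \tag{7}$$

As a function of $c$, the right side of the first equation equals $b_n$ at $\ell_n$ and has slope $n+1$ on $(\ell_n,\ell_{n+1})$. Here $\ell_{K+1}=b_{K+1}=\infty$. Hence on $(b_n,b_{n+1})$,
$$F''=\frac{2n}{n+1}=\sum_{i\le n}\frac2{i(i+1)} .$$
Integrating from $F(0)=F'(0)=0$ gives (2), together with $F'(x)\ge x$ and $x^2/2\le F(x)\le x^2$.

By (6) and (7), $F\ge(F'/2)^2$. Finally, the constant vector at the column mean lies in every cone, so $F(L)\le V$. □

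Formula (2) has two further consequences. First, $F$ is jointly continuous in $x$ and the column. Second, $F(x)/x^2$ is nondecreasing for $x>0$.

### A.2 Proofs for Section 3

**Proof of Lemma 2.** Rescale the column so that $V=1$. This leaves the values of $H$ at its losses unchanged. The first bound in (3) holds because $0\le H\le1$.

*The second bound.* Let $v$ be the centred column and $z^i$ its projection on the cone of policy $i$. The cone is invariant under adding constants, so
$$\|z^i\|^2=\langle z^i,v\rangle=1-F(\ell_i)=H(\ell_i)^2 .$$
Every unit vector $u$ in that cone satisfies $\langle u,v\rangle\le\langle u,z^i\rangle\le H(\ell_i)$.

Let $\ell_i<\ell_j$, so that $H(\ell_i)>0$, and put $u=z^i/\|z^i\|$. Exchanging coordinates $i$ and $j$ of $u$ gives a unit vector $u'$ in the cone of policy $j$. Therefore
$$H(\ell_j)\ge\langle u',v\rangle=H(\ell_i)-(u_i-u_j)(\ell_j-\ell_i)\ge H(\ell_i)-\sqrt2\,(\ell_j-\ell_i).$$
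The $n$ given losses are thus at least $w/\sqrt2$ apart, and (S1) gives $w^2(n^3-n)/24\le1$.

*The curve at the mean.* Let $\mu>0$ be the mean loss. Put $c=c(\mu)$, $s=\mu-c$ and $I=\{j:\ell_j<c\}$. By (7), $I$ is nonempty and the numbers $\delta_j=c-\ell_j$, $j\in I$, sum to $s$. Hence
$$F'(\mu)=2s,\qquad F(\mu)=s^2+\sum_{j\in I}\delta_j^2\le2s^2,$$
and
$$\sum_{j\in I}(\mu-\ell_j)^2=(|I|+2)s^2+\sum_{j\in I}\delta_j^2\ \ge\ \Big(|I|+2+\frac1{|I|}\Big)s^2\ \ge\ 4s^2. \tag{8}$$
In particular $s\le1/2$.

*The slope near the mean.* Let $0<\tau\le1/4$ and $0\le x\le\min\{L,\mu+\tau\}$. Both $F$ and $F'$ increase, and $F''\le2$, so
$$F'(x)\le2(s+\tau),\qquad F(x)\le2s^2+2s\tau+\tau^2\le2s^2+\tfrac54\tau\le\tfrac{13}{16}. \tag{9}$$
Put $\xi=1-2s^2\ge1/2$ and $\zeta=\xi-5\tau/4\ge3/16$. On this interval,
$$|H'|=\frac{F'}{2H}\le\Lambda:=\frac{s+\tau}{\sqrt\zeta}.$$
Moreover,
$$\Lambda-\frac s{\sqrt\xi}=\frac\tau{\sqrt\zeta}+\frac{5s\tau/4}{\sqrt{\xi\zeta}\,(\sqrt\xi+\sqrt\zeta)}\le3\tau+2\tau=5\tau. \tag{10}$$

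*The third bound.* Let $n\ge64$ and $\tau=n^{-1/3}$. At most $\tau^{-2}$ losses are further than $\tau$ from $\mu$. So $n'\ge n-n^{2/3}$ of the given losses are within $\tau$ of $\mu$, and these are at least $w/\Lambda$ apart. Let $Q\le1$ be the sum of their squared deviations from $\mu$. By (S1),
$$w\sqrt{(n'^3-n')/12}\le\Lambda\sqrt Q .$$

If $s<\tau$, then $\Lambda\sqrt Q\le8\tau/\sqrt3\le5\tau$.

If $s\ge\tau$, none of these $n'$ losses is indexed by $I$, so (8) gives $Q\le1-4s^2$. By the inequality of arithmetic and geometric means,
$$\frac{s^2(1-4s^2)}{\xi}=\frac{3-2\xi-1/\xi}{2}\le\frac{3-2\sqrt2}2=\Big(1-\frac1{\sqrt2}\Big)^2 .$$
With (10), this gives $\Lambda\sqrt Q\le1-1/\sqrt2+5\tau$.

That last bound therefore holds in both cases. The third term of (3) follows from $\sqrt{12}\,(1-1/\sqrt2)=\kappa$, $5\sqrt{12}<18$ and $n'^3-n'\ge(n'-1)^3$. □

**Proof of Theorem 1.** Pad short lists with zeros. Both maps then have the stated sizes. They are semialgebraic by (2), so they are summaries by (S4).

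*One column.* Take a nonconstant column and a loss $\ell$, and let $x$ be the least ladder loss with $x\ge\ell$. Then
$$0\le H(\ell)-H(x)\le\omega_{n+1}.$$
Otherwise the step after $x$ would have printed a loss in $[\ell,x)$.

In case 2, fewer than 16 losses exceed $\mu+\sqrt V/4$. By (9) with $\tau=1/4$, any ladder loss $x$ whose cost is not printed has $F(x)\le13V/16$, that is, $H(x)\ge\sqrt3/4$. By (S2) and $L^2\le2V$,
$$0\le\bar F(x)-F(x)\le\frac{L^2}{4k^2}\le\frac V{2k^2}\le\frac V8 .$$
So $\bar H(x)=\sqrt{1-\bar F(x)/V}$ is defined, and
$$0\le H(x)-\bar H(x)\le\frac1{2k^2H(x)}\le\frac2{k^2}.$$

In both cases, then, $F\le\bar F\le V$ on $P$, and every loss $\ell$ has some $x\in P$ with
$$x\ge\ell,\qquad0\le H(\ell)-\bar H(x)\le w. \tag{11}$$
For a constant column set $H=\bar H=1$.

*The board.* Each feasible point of (4) is a choice of regret above $\varepsilon$, and $\bar F_t\ge F_t$. Hence $U(\varepsilon)\ge d_\varepsilon$, which is the left inequality.

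Now let $a$ be any choice, with loss $\ell_t$ on task $t$, and take $x_t$ as in (11). Put $S_0=S-\sum_tV_t\ge0$. The vectors
$$\big(\sqrt{S_0},\ (\sqrt{V_t}\,H_t(\ell_t))_t\big)\qquad\text{and}\qquad\big(\sqrt{S_0},\ (\sqrt{V_t}\,\bar H_t(x_t))_t\big)$$
have squared norms $S-d(a)$ and $S-\sum_t\bar F_t(x_t)$. They are at most $w\sqrt S$ apart. The triangle inequality gives
$$\Psi(d(a))\le\Psi\Big(\sum_t\bar F_t(x_t)\Big)+w,\qquad\text{with}\quad\sum_tx_t\ge TR(a). \tag{12}$$
If $a$ attains $d_\varepsilon$, then $x$ is feasible for (4), and the right inequality follows. □

The lower bounds share one construction.

**Lemma 3 (two columns a summary confuses).** *Let $v\in(0,1)^K$ have a unique leader, and let $x_1<\dots<x_N$ be the distinct values of its positive losses. Let $\phi:[0,1]^K\to\mathbb R^M$ be continuous on a dense open set, with $M<N$. Then there are an index $i\le M+1$, sequences of columns $u,u'\to v$ with $\phi(u)=\phi(u')$, and numbers $B\to x_i$, such that:*

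- *the least loss of $u'$ above $B$ tends to $x_i$;*
- *the least loss of $u$ above $B$ tends to $x_{i+1}$ if $i<N$, and does not exist if $i=N$.*

*Proof.* Group the policies by their loss in $v$, and choose a representative of each group. Take a neighbourhood of $v$ small enough that different groups stay strictly ordered. Within it, consider the columns in which every representative is strictly worse than the other members of its group. These form a nonempty open set, which contains a cube on which $\phi$ is continuous.

In that cube, fix all entries except those of the representatives of $x_1,\dots,x_{M+1}$. By (S3) there are $u\ne u'$ with $\phi(u)=\phi(u')$. The leader's entry is fixed, so the representative of some $x_i$, $i\le M+1$, has different losses in the two columns. Name the columns so that this loss is smaller in $u$, and call the smaller value $B$.

In $u$, the policies of loss above $B$ are exactly those in the groups after the $i$th. In $u'$ they include the $i$th representative, and no member of an earlier group. Shrink the neighbourhood to $v$ and pass to a subsequence on which $i$ is constant. □

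**Proof of Theorem 2.** *The column.* Put $Z=(N^3+2N)/12$ and $i_0=\lceil N/2\rceil$, so that $\sum_{i=1}^N(i-i_0)^2\le Z$. For small $\Delta>0$ let
$$\alpha=2^{1/4}\sqrt Z\,\Delta,\qquad x_i=\alpha+(i-i_0)\Delta\quad(1\le i\le N).$$
Since $N\ge4$, we have $\theta<1$ and $x_1\ge\alpha-N\Delta/2\ge(1-\theta)\alpha>0$.

Let $v$ have one leader with entry $1/2$, one policy at each loss $x_i$, and its other $K-N-1\ge0$ policies at loss $\alpha$. Measuring deviations from $\alpha$, and using $F'(x)\ge x$, we obtain for $i<N$
$$V\le\alpha^2+Z\Delta^2=\frac{1+\sqrt2}{\sqrt2}\,\alpha^2,\qquad F(x_{i+1})-F(x_i)\ge(1-\theta)\alpha\Delta. \tag{13}$$
Also $F(x_i)\ge(1-\theta)^2\alpha^2/2$, so
$$V-F(x_i)\le\Big(\frac{1+\sqrt2}2+\theta\Big)\alpha^2\le\frac{1+\sqrt2}2\,(1+\theta)\,\alpha^2 .$$
Therefore
$$H(x_i)-H(x_{i+1})\ge\frac{F(x_{i+1})-F(x_i)}{2\sqrt{V\,(V-F(x_i))}}\ge\frac{1-\theta}{\sqrt{1+\theta}}\cdot\frac1{(2+\sqrt2)\sqrt Z}. \tag{14}$$
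Because $\sqrt{12}/(2+\sqrt2)=\kappa$, the right side is the bound in the theorem.

*The two boards.* Given $\sigma$, apply Lemma 3 to $\phi=(\sigma,V)$. Here $M=m+1$, so $i\le N-1$. The one-task boards $u$ and $u'$ have the same summary and the same $S$, so they receive the same bracket at $\varepsilon=B$. Their bars tend to $H(x_{i+1})$ and $H(x_i)$. The bracket contains both bars, and (14) completes the proof. □

**Proof of Corollary 1.** Theorem 2 gives $W\ge\kappa m^{-3/2}(1-O(m^{-1/2}))$. For large $m$, use case 2 of Theorem 1 with $k=\lceil m^{5/6}\rceil$ and $n=m-k-16$. Then $\omega_{n+1}\le\kappa m^{-3/2}(1+O(m^{-1/6}))$ by (3), and $2/k^2\le2m^{-5/3}$. Neither bound involves $K$. □

**Proof of Corollary 2.** The first inequality holds because $\hat\varepsilon$ maximises over fewer choices. For the second, apply (12) with $\bar F=F$ to a choice attaining $\varepsilon^\star(r)$. The rounded choice has no smaller regret, and its value of $\Psi$ is at least $r-\omega_{n+1}$. □

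### A.3 Proofs for Section 4

**Proof of Theorem 3, part 1.** *The summary.* Sorted losses, sorted gaps and $F$ depend continuously on the column, so all $4k$ numbers do. The moments are those of the measure
$$\sum_{i<K}(\ell_{i+1}-\ell_i-\gamma)_+\,\delta_{\ell_i},$$
which has at most $k-1$ atoms. Suppose two such measures have the same moments. Their difference has at most $2k-2$ atoms and its first $2k-2$ moments vanish, so it is zero by the Vandermonde determinant. The atoms are the left endpoints of the gaps wider than $\gamma$, and the masses plus $\gamma$ are their lengths. So the summary determines $X$.

*The lower bound.* By (2), the remainder $G=F-A$ is nonnegative and satisfies
$$0\le G''\le\sum_{n\ge k+2}\frac2{n(n+1)}=\frac2{k+2}.$$
By (S2), $0\le\bar G-G\le e$. Hence $A\le f\le F\le f+e$ on $[0,L]$. Every loss lies in $X$, so $D\le d_\varepsilon$.

The program $D^{\rm disc}$ minimises the sum over tasks of the first two terms of (2), subject to $x_t\in\{0\}\cup[g_t,L_t]$ and $\sum_tx_t\ge T\varepsilon$. Its feasible set contains that of (5), and its objective is no larger. So $D^{\rm disc}\le D$.

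*The upper bound.* Let $x$ be feasible for (5). Let $x_t^-\le x_t\le x_t^+$ be the nearest losses of task $t$, both equal to $x_t$ if it is a loss. Since $x_t\in X_t$, we have $x_t^+-x_t^-\le\gamma_t$. The chord $C_t$ of $F_t$ over this interval is at most $F_t+\gamma_t^2/4$, by (S2).

Minimise the affine function $\sum_tC_t(y_t)$ over the polytope
$$\Big\{y:\ x_t^-\le y_t\le x_t^+\ \ \forall t,\quad\sum_ty_t=\sum_tx_t\Big\}.$$
The polytope contains $x$, so the minimum is at most $\sum_t(f_t(x_t)+e_t+\gamma_t^2/4)$. It is attained at a vertex, where at most one coordinate lies strictly inside its interval.

Raise that coordinate to $x_t^+$. By Lemma 1, this adds at most
$$F_t(x_t^+)-F_t(x_t^-)\le2\gamma_t\sqrt{F_t(L_t)} .$$
Every coordinate is now an endpoint, hence a loss at which $C_t=F_t$, and the total still exceeds $T\varepsilon$. Thus $d_\varepsilon\le\sum_tf_t(x_t)+E$. Taking the infimum over $x$ gives $d_\varepsilon\le D+E$.

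*The width.* A column with $k$ gaps of length at least $\gamma$ has $k+1$ entries pairwise at least $\gamma$ apart. By (S1), $\gamma^2\le12V/k^3$. Also $e\le V/(2k^3)$ and $F(L)\le V$. Therefore
$$E\le\frac7{2k^3}\sum_tV_t+\frac{4\sqrt3}{k^{3/2}}\max_tV_t .$$
The claim follows from $r_+^2-r_-^2\le E/S$ and $4\sqrt3<7$. □

**Proof of Theorem 3, part 2.** *The first term.* Put $\Delta=1/(2N)$. For $z\in[-1,1]^{N-1}$, let the column $v(z)$ have:

- one leader, with entry 1;
- one policy at each loss $(N+i+z_i/4)\Delta$, for $1\le i\le N-1$;
- its other $K-N\ge1$ policies at loss 1.

The margin exceeds $1/2$, so (2) gives $F(x)=x^2/2$ on $[0,1]$. Measuring deviations from loss 1,
$$V\le1+\Delta^2\sum_{j=1}^{N-1}(j+\tfrac14)^2\le\Big(4N^2+\frac{N^3}3\Big)\Delta^2\le\frac43N^3\Delta^2 .$$

Since $N-1=m+2$, (S3) gives a boundary point $z$ such that $v(z)$ and $v(-z)$ have the same summary and the same $V$. After exchanging them if necessary, $z_i=1$ for some $i$. Then $x=(N+i+1/4)\Delta<1$ is a loss of $v(z)$, and every loss of $v(-z)$ is at least $\Delta/2$ from $x$.

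Form two boards by repeating each column $T\ge1/\rho$ times. They have the same summaries, the same $S=TV$, and largest share $1/T$. Let $0\le\varepsilon<x$. On the first board, $d_\varepsilon\le Tx^2/2$. On the second, choices of regret above $\varepsilon$ exist, and each costs
$$\sum_t\frac{\ell_t^2}2=\sum_t\Big(\frac{(\ell_t-x)^2}2+x\ell_t-\frac{x^2}2\Big)\ge T\Big(\frac{\Delta^2}8+x\varepsilon-\frac{x^2}2\Big).$$
Letting $\varepsilon\uparrow x$, the supremum of $r_+^2-r_-^2$ is at least $\Delta^2/(8V)\ge3/(32N^3)$.

*The second term.* Take the column $v$ from the proof of Theorem 2. By (13) and $N\ge4$, for $i<N$,
$$\frac{F(x_{i+1})-F(x_i)}V\ge\frac{2^{1/4}(1-\theta)}{(1+\sqrt2)\sqrt Z}\ge\frac1{5N^{3/2}} .$$

Append a constant column of height $h$. The two-task board has $S=V+\frac K2(\bar v-h)^2$, where $\bar v$ is the mean entry of $v$. Given $0<\rho'<\rho$, choose $\Delta$ small and $h\in[0,1]$ so that $S=V/\rho'$.

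With $h$ fixed, $S$ is a continuous function of the first column. Apply Lemma 3 to $\phi=(\sigma,S)$, so that again $i\le N-1$. The resulting pairs of boards have equal summaries and equal $S$, and their largest shares are eventually below $\rho$. At $\varepsilon=B/2$, the difference of their squared bars tends to $\rho'(F(x_{i+1})-F(x_i))/V$. Let $\rho'\uparrow\rho$.

The final statement of the theorem follows by taking $k=\lfloor m/4\rfloor$ in part 1 when $m\ge4$, and the bracket $[0,1]$ otherwise. □

**Proof of Theorem 4.** Put $q=\varepsilon_0^{-1/m}$. When $d_\varepsilon$ is finite, let $(\ell_t)_t$ be the losses of a choice attaining it. Their mean exceeds $\varepsilon_0$, so the Cauchy–Schwarz inequality and Lemma 1 give
$$T\varepsilon_0^2\le\sum_t\ell_t^2\le2d_\varepsilon. \tag{15}$$

*The first upper bound.* Given a loss $\ell$, take the largest $j\le m-1$ with $\ell\le q^{-j}$. The corresponding printed loss $x$ satisfies $\ell\le x\le q\max\{\ell,\varepsilon_0\}$.

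Let $\overline D$ be the least value of $\sum_tx_t^2$ over printed or zero losses with $\sum_tx_t>T\varepsilon$. Since $F(x)\le x^2$, (15) gives
$$d_\varepsilon\le\overline D\le q^2\sum_t(\ell_t^2+\varepsilon_0^2)\le4q^2d_\varepsilon .$$
Take $\underline D=\overline D/(4q^2)$.

*The second upper bound.* Put $n=\lfloor m/2\rfloor$, $\beta=\varepsilon_0^2/2$ and $\lambda=(1+1/\beta)^{1/n}$. For $1\le j\le n$, print the largest loss with $F+\beta\le\beta\lambda^j$, together with its cost. On $[0,1]$ we have $\beta\le F+\beta\le\beta\lambda^n$. So each loss $\ell$ has a printed $x\ge\ell$ with $F(x)+\beta\le\lambda(F(\ell)+\beta)$.

Let $\overline D$ be the least total cost of printed or zero losses whose sum exceeds $T\varepsilon$. By (15), $T\beta\le d_\varepsilon$, and so
$$d_\varepsilon\le\overline D\le\lambda d_\varepsilon+(\lambda-1)T\beta\le(2\lambda-1)\,d_\varepsilon .$$
Take $\underline D=\overline D/(2\lambda-1)$. Both summaries are semialgebraic, and both programs are infeasible exactly when $d_\varepsilon=\infty$.

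*The lower bound.* Fix $1<q'<q$, and take a geometric progression $\varepsilon_0<x_1<\dots<x_{m+1}<1$ of ratio $q'$. Since $K\ge m+2$, some column in $(0,1)^K$ has a unique leader and exactly these values as its positive losses. Apply Lemma 3 with $\phi=\sigma$ and $N=m+1$. The one-task boards $u,u'$ receive the same bounds at $\varepsilon=B$, which eventually exceeds $\varepsilon_0$.

If $i=N$, then $d_\varepsilon$ is infinite on $u$ and finite on $u'$. So $\overline D=\infty$ on $u'$, and the factor is infinite. Otherwise the factor is at least
$$\frac{F(x_{i+1})}{F(x_i)}\ge q'^2,$$
because $F(x)/x^2$ is nondecreasing. Let $q'\uparrow q$.

The estimate for $\log\Phi$ follows from this lower bound and $2\lambda-1\le\lambda^2$. □
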